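\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Leap}{Leap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Critical Batch Size for Temporal Correlations:\\
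Sharp Bounds for Learning $k$-Juntas from Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many steps noisy SGD needs to learn a Boolean junta when its mini-batches are consecutive segments of a lazy random walk on $\{\pm1\}^d$. For a model with $M$ parameters, gradient range $A$ and noise level $\tau$, let $\Lambda=MA^2/\tau^2$. With a pointwise loss, bounded precision $A/\tau$ and batch size $B\ge d$, the answer is
\[
1+\min\Big\{\frac{d^{\Leap}}{\Lambda},\ \frac{B}{\Lambda}+\frac{B^2}{d\Lambda^2}\Big\},
\]
where $\Leap$ is the leap of the junta. The lower bound holds for every architecture and raises the power of $B$ in the bound of Cornacchia, Mikulincer and Mossel from $1/4$ to $2$. A purpose-built model attains it. The same lower bound applies to their temporal-difference loss as long as gradients are not clipped. Once clipping acts, a linear model trained with that loss finds the support of a parity of any fixed degree $k\ge2$ in $\tilde O(1+d^2/\Lambda)$ steps, and this is optimal for large batches.
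\end{abstract}

\section{Introduction}

When training examples arrive along a trajectory, neighboring examples differ only slightly. Comparing them can reveal structure that is hard to find from independent samples. A gradient method sees the examples only through mini-batch averages, computed at limited precision. This paper asks how much of the temporal information survives the averaging.

Cornacchia, Mikulincer and Mossel~\cite{CMM26} studied this question for $k$-juntas, the functions on $\{\pm1\}^d$ that depend on $k$ unknown coordinates, with inputs drawn from a lazy random walk of flip probability $p$. They proved that a two-layer network trained with a temporal-difference (TD) loss learns juntas from $\tilde O(d)$ samples. They also proved that noisy SGD with a pointwise loss beats random guessing by at most
\begin{equation}\label{eq:cmm}
\frac{T\sqrt\Lambda}{2}\Big(\CP+\frac{d}{pB}\Big)^{1/4},\qquad \Lambda:=\frac{MA^2}{\tau^2},
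\end{equation}
after $T$ steps \cite[Theorem~3]{CMM26}. Here $\CP$ is the cross-predictability of the target's orbit under permutations of the coordinates. They attribute the contrast between the two results to both the loss and the batch size, and leave the dependence on the batch size open.

We find the optimal form of \eqref{eq:cmm} for every Boolean junta. We also place the TD loss in the same noisy model, where the two kinds of loss can be compared directly.

\section{Summary of Contributions}

The answer can be guessed from the parity $\prod_{i\in S}x_i$ with $|S|=k\ge2$. Consider the batch average $Y_j$ of the label times $x_j$. It has mean zero for every $j$. The averaged function is a monomial of degree $r=k-1$ if $j\in S$, and of degree $r=k+1$ otherwise. Monomials of lower degree decorrelate more slowly along the walk, and $\Var(Y_j)\approx d/(prB)$ for $B\gg d$. So the variance of $Y_j$ reveals whether $j\in S$.

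A model that devotes all its parameters to $Y_j$ observes it with added noise of variance $1/\Lambda$. The signal-to-noise ratio is therefore about $s=\Lambda d/B$. If $s\ge1$, the model can afford to test $s$ coordinates at once, and it needs $d/s=B/\Lambda$ steps. If $s<1$, it must detect a relative change of order $s$ in a variance, which takes $s^{-2}$ steps per coordinate. It may also ignore the temporal structure and search through Fourier coefficients, in $d^k/\Lambda$ steps. We prove that no method with a pointwise loss does substantially better.

\begin{theorem}[Informal]\label{thm:informal}
Fix a Boolean junta $f$, and suppose that $B\ge d$, $\Lambda\ge\log^3d$ and $A/\tau=O(1)$. Over all models with $M$ parameters and all pointwise losses, the least number of steps in which noisy SGD learns $f$ on an unknown support is, up to powers of $\log d$,
\begin{equation}\label{eq:rate}
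\cT:=1+\min\Big\{\frac{d^{\Leap(f)}}{\Lambda},\ \frac{B}{\Lambda}+\frac{B^2}{d\Lambda^2}\Big\}.
\end{equation}
\end{theorem}

The first term in the minimum is the cost of learning from population gradients. Temporal correlations thus stop helping at the critical batch size
\[
B_c=\min\Big\{d^{\Leap(f)},\ \sqrt{\Lambda\,d^{\Leap(f)+1}}\Big\}.
\]
For comparison, take the example of \cite{CMM26}, a $k$-parity with $M=\Theta(d)$, $A/\tau=\Theta(1)$ and $B=d^{\,b}$, $b\ge1$. The exponent of $d$ in the number of steps is
\[
\text{at least }\ \tfrac14\min\{k,b-1\}-\tfrac12\ \text{ by \eqref{eq:cmm}},\qquad
\min\{k-1,\ \max\{b-1,\,2b-3\}\}\ \text{ by \eqref{eq:rate}}.
\]
For $k=8$ and $b=5$, the lower bound improves from $d^{1/2}$ to $d^7$, which is optimal.

Our second contribution concerns the TD loss. Its gradient is an affine function of two consecutive labels, and our lower bound covers all such gradients. In this model, therefore, the unclipped TD loss cannot improve on \eqref{eq:rate}. Clipping introduces the product of the two labels, and this changes the complexity. With clipping, a linear model finds the support of a parity in $\tilde O(1+d^2/\Lambda)$ steps, however large the batch is. We prove a matching lower bound for every loss on consecutive pairs. These results are consistent with the positive result of \cite{CMM26}, which has no gradient noise.

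Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:upper} the constructions. All proofs are in the appendices.

\section{Related Works}

\paragraph{Noisy gradient descent.}
The bound \eqref{eq:cmm} is the closest earlier result, and to our knowledge the best one for random-walk batches. It adapts an argument of Abbe and Sandon~\cite{AS20}, who compare training with a reference process that does not depend on the target. We use the same principle with a different reference process. For population gradients, Abbe and Boix-Adser\`a~\cite{AB22} obtained bounds that grow as $\sqrt T$. Joshi, Misiakiewicz and Srebro~\cite{JMS24} showed that the leap~\cite{ABM23} determines the query complexity of juntas. The term $d^{\Leap}/\Lambda$ in \eqref{eq:rate} is the counterpart of those results, and the two terms involving $B$ are new. It is also shown in \cite{JMS24} that gradients that are nonlinear in a real-valued label can be more powerful. Our clipping result is a version of that effect for pairs of Boolean labels.

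\paragraph{Batch size and precision.}
For independent samples, Abbe, Kamath, Malach, Sandon and Srebro~\cite{AKMSS21} showed that mini-batch SGD has the power of PAC learning or of statistical queries, depending on how the batch size compares with the precision. Their comparisons allow polynomial overheads, whereas we need the exact exponents. We borrow from \cite{AS20,AKMSS21} the idea of making a differentiable model execute a prescribed algorithm.

\paragraph{Markovian data.}
Bshouty, Mossel, O'Donnell and Servedio~\cite{BMOS05} used correlations between nearby points of a walk to estimate Fourier weights. Our variance test extracts similar information from batch averages. The cost of Markovian sampling in optimization is studied in \cite{BJNNW20,Eve23}, in terms of mixing and hitting times.

\paragraph{Gaussian smoothing.}
Matching means are known to give second-order closeness after Gaussian convolution~\cite{CNW22,PW26}. Lemma~\ref{lem:smooth} is a version for two coupled random vectors that retains the size of their difference. Lemma~\ref{lem:chain} is a form of the subadditivity of Hellinger distance~\cite{Jay09,FHQR24}. We prove both.

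\section{Sharp Lower Bounds for Noisy SGD}\label{sec:lower}

Throughout, $k\ge1$ and $p\in(0,1)$ are fixed and $d$ is sufficiently large. Positive constants $c,C$ depend only on $k$ and $p$, and $\tilde O$ also hides powers of $\log d$. We set $q=p/d$ and $\chi_J(x)=\prod_{j\in J}x_j$.

\paragraph{Data.}
The walk starts from a uniform $x^{(0)}\in\{\pm1\}^d$. At each step it flips one uniformly chosen coordinate with probability $p$, and otherwise does not move. Let $f:\{\pm1\}^k\to\{\pm1\}$ depend on all its coordinates, and let $\hat f(I)$ be its Fourier coefficients. An injection $\sigma:[k]\to[d]$ defines the junta $f_\sigma(x)=f(x_{\sigma(1)},\dots,x_{\sigma(k)})$, with support $S=\sigma([k])$. The labels are $y^{(s)}=f_\sigma(x^{(s)})$. For $U\subsetneq[k]$, put
\[
\ell(U)=\min\{|I\setminus U|:\ \hat f(I)\ne0,\ I\not\subseteq U\},\qquad \Leap(f)=\max_{U\subsetneq[k]}\ell(U),
\]
and let $f_U=\sum_{I\subseteq U}\hat f(I)\chi_I$.

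\paragraph{Architecture and algorithm.}
A model is any function $\NN(x;\theta)$ with $\theta\in\bR^M$. We use the noisy SGD of \cite{AS20,CMM26}.

\begin{definition}[Noisy SGD]
Let $\cL(\theta;x,x',y,y')$ be a loss on two consecutive examples, including any regularizer, and differentiable in $\theta$ almost everywhere. Let $G$ be its gradient, with every coordinate clipped to $[-A,A]$. From an initialization independent of the target and the data, the iterates are
\[
\theta^{(t+1)}=\theta^{(t)}-\gamma_t\Big(\frac1B\sum_{s=tB}^{(t+1)B-1}G\big(\theta^{(t)};x^{(s)},x^{(s+1)},y^{(s)},y^{(s+1)}\big)+Z^{(t)}\Big),
\]
where the $Z^{(t)}\sim\cN(0,\tau^2I_M)$ are independent. The loss is \emph{pointwise} if it does not depend on $(x',y')$.
\end{definition}

Since labels are signs, we can always write $G=G_0+yG_1+y'G_2+yy'G_3$ with each $G_i$ a function of $(\theta,x,x')$.

\begin{definition}
The method is \emph{label-affine} if $G_3=0$.
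\end{definition}

Every pointwise loss gives a label-affine method, with or without clipping. The TD loss of \cite{CMM26}, with $\alpha\in[0,1]$, is
\[
\cL^{\rm TD}_\alpha=\tfrac\alpha2\big(y'-y-\NN(x';\theta)+\NN(x;\theta)\big)^2+\tfrac{1-\alpha}2\big(y'-\NN(x';\theta)\big)^2 .
\]
Its gradient is label-affine before clipping.

\paragraph{Main Result}
Let $\pr_\sigma$ be the law of $(\theta^{(0)},\dots,\theta^{(T)})$ when the target is $f_\sigma$. Accuracy is measured on a fresh uniform input $x$.

\begin{theorem}\label{thm:lower}
Fix $U\subsetneq[k]$, let $\ell=\ell(U)$, and draw $\sigma$ uniformly among the injections that fix $U$ pointwise. Run $T\ge1$ steps of noisy SGD on any model, with $B\ge d$ and $\Lambda\ge1$. Set
\[
\delta=\frac{\Lambda}{d^{\ell}}+\log^4(d)\,\min\Big\{\frac\Lambda B,\ \frac{d\Lambda^2}{B^2}\Big\}.
\]
\begin{enumerate}
\item[(i)] If the method is label-affine, there is a law $\bQ$, not depending on $\sigma$, such that
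\begin{align}
\E_\sigma\TV(\pr_\sigma,\bQ)&\le C\sqrt{T\delta},\label{eq:tv}\\
\pr\big(\sgn\NN(x;\theta^{(T)})=f_\sigma(x)\big)&\le\tfrac12+\tfrac12\E|f_U|+C\sqrt{T\delta}.\label{eq:acc}
\end{align}
\item[(ii)] For an arbitrary loss on consecutive pairs, the same holds with $\min\{\ell,2\}$ in place of $\ell$.
\end{enumerate}
\end{theorem}

For balanced $f$ and $U=\emptyset$, the right side of \eqref{eq:acc} is $\frac12+C\sqrt{T\delta}$. For any $U$, the quantity $\frac12+\frac12\E|f_U|$ is the best accuracy of a function of $x_U$, so it is at most $1-2^{-k}$. By \eqref{eq:tv}, no rule applied to the trajectory identifies $S$ with probability $1/2$ before $c/\delta$ steps. Finally, for a fully connected network with i.i.d.\ initialization and a permutation-invariant regularizer, the accuracy is the same for all $\sigma$. In that case \eqref{eq:acc} holds for each fixed target.

\begin{remark}[The TD loss]
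Let $\Theta_A$ be the set of parameters at which the TD gradient lies in $[-A,A]^M$ for all equal or adjacent inputs and all labels. Setting $G=0$ outside $\Theta_A$ gives a label-affine method that agrees with TD training until it leaves $\Theta_A$. Hence the right side of \eqref{eq:acc} bounds the probability that TD training stays in $\Theta_A$ and predicts correctly.
\end{remark}

The quadratic dependence on $B$ also holds for targets that are not juntas, which gives an improvement of \eqref{eq:cmm} in its full generality.

\begin{proposition}\label{prop:general}
Let $F,F'$ be independent draws from any distribution on functions $\{\pm1\}^d\to\{\pm1\}$, and let $\CP=\E[(\E_xF(x)F'(x))^2]$. For any model and pointwise loss, with $B\ge d$ and $\Lambda,T\ge1$,
\[
\pr\big(\sgn\NN(x;\theta^{(T)})=F(x)\big)\le\frac12+C\sqrt T\Big(\sqrt\Lambda\,\CP^{1/4}+\frac{\Lambda d\log^2B}{B}\Big).
\]
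\end{proposition}

\paragraph{Ideas of the proof:}
The reference process of \cite{AS20,CMM26} discards the labels, and with them the fluctuations that the labels cause in the batch gradient. These fluctuations have variance of order $d/B$, but most of that variance is the same for every support. Our reference process keeps it. We generate its labels from additional coordinates of the walk, which the learner does not see. The true process is obtained by writing the hidden coordinates into the positions $\sigma(i)$.

This couples the two batch gradients. A low-degree monomial rarely involves the overwritten positions, and a high-degree monomial averages out quickly. Together these effects make the squared difference of order $1/B$ instead of $d/B$, which gives the term $\Lambda/B$. The estimate must hold from every starting point, because the parameters are correlated with the current position of the walk. We obtain it from pointwise bounds on the solution of the Poisson equation.

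When the injected noise dominates the sampling noise, a difference of mean zero is visible only at second order. A Gaussian smoothing inequality then gains a further factor $\Lambda d/B$.

\section{Matching Upper Bounds}\label{sec:upper}

We first show that Theorem~\ref{thm:lower}(i) is sharp for every junta.

\begin{theorem}\label{thm:upper}
Suppose that $B\ge d$, $\Lambda\ge\log^3d$ and $A/\tau\le\sqrt{\log d}$. For every $f$ there are a model with $M$ parameters, a regularizer, and a number $T=\tilde O(\cT)$ with the following property. For every $\sigma$, noisy SGD with the loss $-y\NN(x;\theta)$ plus this regularizer, zero initialization and step size one satisfies $\NN(\cdot\,;\theta^{(T)})=f_\sigma$ with probability $1-o(1)$.
\end{theorem}

Applying Theorem~\ref{thm:lower} to a set $U$ with $\ell(U)=\Leap(f)$ gives the formal version of Theorem~\ref{thm:informal}.

\begin{corollary}
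Under the assumptions of Theorem~\ref{thm:upper}, let $T^\star$ be the least $T\ge1$ for which some model and pointwise loss reach expected accuracy $1-2^{-k-1}$ on every $f_\sigma$. Then $c\,\cT/\log^4d\le T^\star\le\tilde O(\cT)$. The same holds for the larger class of label-affine methods.
\end{corollary}

\begin{remark}[The model]
The model in Theorem~\ref{thm:upper} is built to run a specific algorithm. It is discontinuous on a null set of parameters, and it is not a fully connected network. The theorem shows that no better bound holds in terms of $M,A,\tau,B$ alone. The underlying signal is also present in ordinary models. For $\NN(x;\theta)=\langle\theta,x\rangle$ with the loss $-y\NN$ and $A=1$, the increments of $\theta_j$ are exactly the noisy averages $Y_j$ used in our variance test.
\end{remark}

Part (ii) of Theorem~\ref{thm:lower} is attained by a linear model with the TD loss.

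\begin{theorem}\label{thm:clip}
Suppose that $\hat f(\{i\})=0$ for all $i$. Let $W\in\{0,\pm1\}^{M\times d}$ satisfy $W^\top W=nI_d$, and let $\NN(x;\theta)=\langle w,x\rangle$ with $w=AW^\top\theta$. Initialize so that every $w_j=1/2$. Run noisy SGD on $\cL^{\rm TD}_1$ with any batch size $B\ge1$ and a sufficiently small constant step size, for
\[
T\ge C\Big(\frac{d^2\tau^2}{nA^2}+\frac dB\Big)\log d
\]
steps. With probability $1-o(1)$, the $k$ largest coordinates of $w$ are those in $S$.
\end{theorem}

The choice $W=I_d$ is a single linear neuron. If $M\ge d$ is a power of two, we can take $d$ columns of a Hadamard matrix, so that $n=M$. For $B\ge d$ this gives $T=O((1+d^2/\Lambda)\log d)$, which Theorem~\ref{thm:lower}(ii) matches up to the logarithm once $B\ge d^2\log^4d$. For a $k$-parity and $B\ge d^k\log^4d$, the optimal number of steps is thus about $d^2/\Lambda$ for clipped TD gradients, while unclipped ones need $\Omega(d^k/\Lambda)$ steps.

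\section{Conclusion}

With a label-affine gradient, noisy SGD benefits from a random walk only below the batch size $B_c$, and \eqref{eq:rate} gives the size of the benefit. Above $B_c$, the advantage of the TD loss depends on the nonlinearity introduced by clipping. We have not shown that a fully connected network attains \eqref{eq:rate}, and a stronger lower bound for that class remains possible. Batches smaller than $d$ are outside our lower bounds, and Theorem~\ref{thm:upper} does not cover high precision $A/\tau$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

We write $\Hel^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$ for the squared Hellinger distance, so that $\TV\le\Hel$. The following two lemmas are proved in Appendix~\ref{app:hel}.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $(X_0,X_1)$ be a finitely supported pair of random vectors in $\bR^M$, let $(X_0',X_1')$ be an independent copy, and let $Z\sim\cN(0,I_M)$ be independent of both. With $D=X_1-X_0$ and $\Delta=\max_i\|X_i-X_i'\|$,
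\[
\Hel^2(X_0+Z,X_1+Z)\le\tfrac12\|\E D\|^2+5\,\E\big[\|D\|^2\min\{1,\Delta^2\}\big].
\]
\end{lemma}

\begin{lemma}[Subadditivity]\label{lem:chain}
Let $\pr,\bQ$ be laws of $(\zeta_0,\dots,\zeta_T)$ that agree on $\zeta_0$. Suppose that their conditional laws of $\zeta_t$ given the past are mutually absolutely continuous, at squared Hellinger distance $h_t$. Then $\TV(\pr,\bQ)\le4(\E_\bQ\sum_th_t)^{1/2}$.
\end{lemma}

\subsection{Estimates for the walk}

Let $d\le m\le d+k$ and $\Omega=\{\pm1\}^m$. Write $\omega^j$ for $\omega$ with coordinate $j$ flipped. Consider the walk $(\omega_s)$ that moves from $\omega$ to each $\omega^j$ with probability $q$, and otherwise stays. Its kernel $P$ is symmetric and $P\chi_J=(1-2q|J|)\chi_J$. For large $d$ we have $qm\le(1+p)/2$, so $|1-2q|J||\le e^{-c|J|/d}$. Therefore
\begin{equation}\label{eq:mix}
\max_{\omega,\omega'}|2^mP^r(\omega,\omega')-1|\le(1+e^{-cr/d})^m-1 .
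\end{equation}

Functions in this subsection take values in a Euclidean space, and $\mu(F)$ denotes the stationary mean. Let $N_u$ be the operator that flips each coordinate independently with probability $\beta_u=(1-e^{-u})/2$. Thus $N_u\chi_J=e^{-u|J|}\chi_J$. Define
\[
\Psi F=\frac1{2q}\int_0^\infty\big(N_uF-\mu(F)\big)\,du,\qquad
|\nabla F|(\omega)=\Big(q\sum_j\|F(\omega^j)-F(\omega)\|^2\Big)^{1/2}.
\]
Comparing Fourier coefficients gives $(I-P)\Psi F=F-\mu(F)$. Hence, for every $r$,
\begin{equation}\label{eq:partial}
\Big\|\sum_{s<r}\big(P^sF-\mu(F)\big)\Big\|_\infty\le2\|\Psi F\|_\infty .
\end{equation}
Each coordinate under $N_u$ is within $e^{-u}/2$ of uniform in total variation, so
\begin{equation}\label{eq:decay}
\|N_uF-\mu(F)\|_\infty\le\min\{2,me^{-u}\}\|F\|_\infty,\qquad \|\Psi F\|_\infty\le Cd\log d\,\|F\|_\infty .
\end{equation}

Let $\xi_j$ be the indicator that $N_u$ flips coordinate $j$, write $\beta=\beta_u$, and set $\phi_j=(\xi_j-\beta)/\sqrt{\beta(1-\beta)}$. The products $\phi_J=\prod_{j\in J}\phi_j$ are an orthonormal basis, and $|\phi_J|\le\beta^{-|J|/2}$. Starting from $\omega^j$ instead of $\omega$ multiplies the law of the output by $1+(1-2\beta)\phi_j/\sqrt{\beta(1-\beta)}$. Bessel's inequality then gives $|\nabla N_uF|^2\le2q\|F\|_\infty^2/\beta$. Together with the trivial bound $|\nabla N_uF|\le2\|F\|_\infty$, this yields
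\begin{equation}\label{eq:grad}
|\nabla N_uF|\le C\rho(u)\|F\|_\infty,\qquad \rho(u):=\min\{1,(d\beta_u)^{-1/2}\}.
\end{equation}

For a function $F(\omega,\omega')$ of one step, put
\begin{gather*}
F^\to(\omega)=\sum_{\omega'}P(\omega,\omega')F(\omega,\omega'),\qquad
F^\leftarrow(\omega)=\sum_{\omega'}P(\omega,\omega')F(\omega',\omega),\\
\overline F=\frac1B\sum_{s<B}F(\omega_s,\omega_{s+1}).
\end{gather*}
Both $F^\to$ and $F^\leftarrow$ have stationary mean $\mu(F)$.

\begin{lemma}\label{lem:walk}
The following hold for every starting point $\omega_0$.
\begin{enumerate}
\item[(a)] If $F$ takes values in $[-M^{-1/2},M^{-1/2}]^M$, then $\E\exp\big(cB\|\overline F-\mu(F)\|^2/(d\log d)\big)\le2$.
\item[(b)] If $B\ge d\log^2d$, then
\[
\big\|\E[\overline F\mid\omega_B]-\mu(F)\big\|\le\frac CB\big(\|\Psi F^\to\|_\infty+\|\Psi F^\leftarrow\|_\infty+\|F\|_\infty\big).
\]
\end{enumerate}
\end{lemma}

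\begin{proof}
(a) By convexity of the exponential it suffices to treat $M=1$. Let $r=\lceil d\log d\rceil$. The claim is trivial for $B\le r$. Otherwise let $\Sigma=B(\overline F-\mu(F))$. By \eqref{eq:partial} and \eqref{eq:decay}, at any time the conditional expectation of the remaining terms of $\Sigma$ is at most $Cr$ in absolute value. So $|\E\Sigma|\le Cr$, and the Doob martingale of $\Sigma$ along the times $0,r,2r,\dots$ has at most $2B/r$ increments, each bounded by $Cr$. Azuma's inequality gives $\E\exp(c\Sigma^2/(Br))\le2$.

(b) Given both endpoints, $(\omega_s,\omega_{s+1})$ equals $(a,b)$ with probability
\[
P^s(\omega_0,a)\,P(a,b)\,P^{B-s-1}(b,\omega_B)\,/\,P^B(\omega_0,\omega_B).
\]
For $r\ge B/3$, the right side of \eqref{eq:mix} is at most $1/B$. So, up to an error $C\|F\|_\infty/B$, the conditional mean of $F(\omega_s,\omega_{s+1})$ is $P^sF^\to(\omega_0)$ when $s<B/2$, and $P^{B-s-1}F^\leftarrow(\omega_B)$ when $s\ge B/2$. Sum over $s$ and apply \eqref{eq:partial} to each half.
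\end{proof}

\subsection{The reference process}

Let $V=[k]\setminus U$. Run the stationary walk above on $\omega=(x,z)\in\{\pm1\}^d\times\{\pm1\}^V$, independently of $\sigma$, and define the label $y(\omega)=f(x_U,z)$. Let $\pi_*\omega=x$. Let $\pi_\sigma\omega$ be $x$ with $x_{\sigma(i)}$ overwritten by $z_i$ for each $i\in V$.

Both $(\pi_*\omega_s)$ and $(\pi_\sigma\omega_s)$ are lazy walks on $\{\pm1\}^d$ with flip probability $p$, and $y(\omega)=f_\sigma(\pi_\sigma\omega)$. Training on the examples $(\pi_\sigma\omega_s,y(\omega_s))$ therefore has law $\pr_\sigma$. We define $\bQ$ by training on $(\pi_*\omega_s,y(\omega_s))$. It does not depend on $\sigma$.

Fix the current parameter $\theta$ and the first point $\omega_0$ of a batch, both arbitrary. Divide $G$ by $A\sqrt M$, so that its coordinates are bounded by $M^{-1/2}$ and $\|G\|\le1$. For $\circ\in\{\sigma,*\}$ set
\[
G_\circ(\omega,\omega')=G\big(\pi_\circ\omega,\pi_\circ\omega',y(\omega),y(\omega')\big),\qquad X_\circ=\overline{G_\circ},\qquad D_\sigma=X_\sigma-X_* .
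\]
The update of $\theta$ is a function of $\sqrt\Lambda X_\circ+Z$ with $Z\sim\cN(0,I_M)$.

Let $g(x,y)=\E\,G(x,x',y,y)$, where $x'$ is one lazy step from $x$. A step changes the label with probability at most $kq$. Hence
\begin{equation}\label{eq:split}
G_\circ^\to(\omega)=g(\pi_\circ\omega,y(\omega))+e_\circ(\omega),\qquad\|e_\circ\|\le2kq .
\end{equation}
Define $H_\sigma=G_\sigma^\to-G_*^\to$. We regard $H=(H_\sigma)_\sigma$ and $D=(D_\sigma)_\sigma$ as taking values in the Euclidean space $\bH$ with norm $\|v\|_\bH^2=\E_\sigma\|v_\sigma\|^2$.

\begin{lemma}[The mean]\label{lem:mean}
If $G$ is label-affine, $\|\mu(H)\|_\bH^2\le Cd^{-\ell}$. In general, $\|\mu(H)\|^2_\bH\le Cd^{-\min\{\ell,2\}}$.
\end{lemma}

\begin{proof}
Write $g=g_0(x)+yg_1(x)$, where $\|g_1\|\le1$. The contribution of $g$ to $\mu(H_\sigma)$ is
\[
\sum_{I\not\subseteq U}\hat f(I)\,\hat g_1(\sigma(I)).
\]
For each nonzero term, $\sigma(I)$ is uniform over at least $cd^\ell$ sets. By Parseval's identity, the squared $\bH$-norm of the sum is at most $Cd^{-\ell}$. The general bound now follows from \eqref{eq:split}.

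If $G$ is label-affine, then $G(x,x',y,y')-G(x,x',y,y)=(y'-y)G_2(x,x')$ with $\|G_2\|\le1$. Put $G_{2,j}(x)=G_2(x,x^j)$. Flipping the $i$th argument of $f$ changes its value by $-2\sum_{I\ni i}\hat f(I)\chi_I$, so
\[
\mu(e_\sigma)=-2q\sum_I\sum_{i\in I}\hat f(I)\,\hat G_{2,\sigma(i)}(\sigma(I)).
\]
The mean $\mu(e_*)$ is the same sum restricted to $I\subseteq U$, because the other terms vanish on averaging over $z$. In each remaining nonzero term, $\sigma(I)$ is uniform over at least $cd^{\ell-1}$ sets given $\sigma(i)$. Parseval's identity gives $\E_\sigma\|\mu(e_\sigma)-\mu(e_*)\|^2\le Cq^2d^{1-\ell}\le Cd^{-\ell}$.
\end{proof}

\begin{lemma}[The fluctuations]\label{lem:fluct}
For any $G$ and every $\omega$, we have $\|\Psi H(\omega)\|_\bH\le C\sqrt d\log d$ and $|\nabla\Psi H|(\omega)\le C\log d$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:key}
\|N_uH(\omega)\|_\bH\le C\rho(u)\qquad\text{for all $u>0$ and all $\omega$.}
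\end{equation}
This is trivial if $d\beta_u\le1$, so assume $d\beta_u>1$. By \eqref{eq:split} it suffices to treat the function $h_\sigma(\omega)=g(\pi_\sigma\omega,y(\omega))-g(\pi_*\omega,y(\omega))$.

Draw $\omega'=(x',z')$ from $N_u(\omega,\cdot)$ and condition on $(x'_U,z')$, which fixes the label $y$. Then $g(x',y)$ is a function of the indicators $\xi_j$, $j\in[d]\setminus U$. Expand it as $\sum_J\Gamma_J\phi_J$, where $\sum_J\|\Gamma_J\|^2\le1$ and the $\Gamma_J$ do not depend on $\sigma$. Overwriting $x'_{\sigma(i)}$ by $z'_i$ amounts to fixing the value of $\xi_{\sigma(i)}$. Averaging over the other indicators, the conditional mean of $h_\sigma(\omega')$ is
\[
\sum_{\emptyset\ne I\subseteq V}\Gamma_{\sigma(I)}\,\phi_{\sigma(I)},
\]
with $\phi_{\sigma(I)}$ evaluated at the fixed values. Now $|\phi_{\sigma(I)}|\le\beta_u^{-|I|/2}$, and $\E_\sigma\|\Gamma_{\sigma(I)}\|^2\le Cd^{-|I|}$. So the sum has $\bH$-norm at most $C\sum_{I\ne\emptyset}(d\beta_u)^{-|I|/2}\le C\rho(u)$. Averaging over $(x'_U,z')$ proves \eqref{eq:key}.

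Let $H_0=H-\mu(H)$. Letting $u\to\infty$ in \eqref{eq:key} gives $\|\mu(H)\|_\bH\le Cd^{-1/2}$. With \eqref{eq:decay} we get
\[
\|N_uH_0\|_\infty\le C\min\{\rho(u),de^{-u}\}.
\]
Applying \eqref{eq:grad} to the function $N_uH_0$ gives
\[
|\nabla N_{2u}H_0|\le C\rho(u)\min\{\rho(u),de^{-u}\}.
\]
Since $\beta_u\ge\min\{u,1\}/4$, we have
\[
\int_0^{3\log d}\rho(u)\,du\le\frac{C\log d}{\sqrt d},\qquad\int_0^{3\log d}\rho(u)^2\,du\le\frac{C\log d}{d}.
\]
The range $u>3\log d$ contributes $O(d^{-2})$ to the integral of either bound. Multiplying by $1/(2q)=O(d)$ proves both claims.
\end{proof}

\subsection{Finishing the Proof}

Let $\ell'=\ell$ in case (i) and $\ell'=\min\{\ell,2\}$ in case (ii), and define $\delta$ with $\ell'$. The Poisson equation gives
\[
\sum_{s<B}\big(H(\omega_s)-\mu(H)\big)=\Psi H(\omega_0)-\Psi H(\omega_B)+\sum_{s<B}\big(\Psi H(\omega_{s+1})-P\Psi H(\omega_s)\big).
\]
The last sum is a martingale whose increments have conditional second moment at most $|\nabla\Psi H|^2(\omega_s)$. The terms $(G_\sigma-G_*)(\omega_s,\omega_{s+1})-H_\sigma(\omega_s)$ are also martingale increments, of norm at most $4$. Lemmas~\ref{lem:mean} and~\ref{lem:fluct}, with $B\ge d$, yield
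\begin{equation}\label{eq:second}
\E\|D\|_\bH^2\le C\Big(d^{-\ell'}+\frac{\log^2d}B\Big).
\end{equation}

Let $K_\circ$ be the joint law of $(\omega_B,\sqrt\Lambda X_\circ+Z)$, given $\theta$ and $\omega_0$. We claim that
\begin{equation}\label{eq:onestep}
\E_\sigma\Hel^2(K_\sigma,K_*)\le C\delta .
\end{equation}

\emph{Case $B\le d\Lambda\log^2d$.} Revealing the whole batch can only increase the distance, and $\Hel^2(a+Z,b+Z)\le\|a-b\|^2/4$. Hence the left side of \eqref{eq:onestep} is at most $\Lambda\E\|D\|_\bH^2/4$. In this case $\Lambda\log^2d/B\le d\Lambda^2\log^4d/B^2$, so \eqref{eq:second} proves the claim.

\emph{Case $B>d\Lambda\log^2d$.} The law of $\omega_B$ is the same under $K_\sigma$ and $K_*$. Apply Lemma~\ref{lem:smooth} conditionally on $\omega_B$ to get
\begin{equation}\label{eq:cond}
\Hel^2(K_\sigma,K_*)\le\frac\Lambda2\,\E\big\|\E[D_\sigma\mid\omega_B]\big\|^2+5\Lambda\,\E\big[\|D_\sigma\|^2\min\{1,\Lambda\Delta^2\}\big].
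\end{equation}
Here $\Delta=\max_\circ\|X_\circ-X'_\circ\|$, where the primed variables come from a second batch, drawn independently given $\omega_0$ and $\omega_B$.

For the first term, use Lemma~\ref{lem:walk}(b) with $F=(G_\sigma-G_*)_\sigma$. Then $F^\to=H$, and $F^\leftarrow$ is the function $H$ built from $G(x',x,y',y)$. Lemma~\ref{lem:fluct} applies to both. With Lemma~\ref{lem:mean},
\[
\big\|\E[D\mid\omega_B]\big\|_\bH^2\le C\Big(d^{-\ell'}+\frac{d\log^2d}{B^2}\Big).
\]
For the second term, $X'_\circ$ has the same law as $X_\circ$. Lemma~\ref{lem:walk}(a) and a union bound show that, for each $\sigma$, we have $\Delta^2\le Cd\log^2d/B$ outside an event of probability $d^{-k}$. On that event we use $\|D_\sigma\|\le2$. By \eqref{eq:second}, the average of the second term over $\sigma$ is at most
\[
C\Lambda\Big(d^{-\ell'}+\frac{\log^2d}B\Big)\frac{\Lambda d\log^2d}B+C\Lambda d^{-k}.
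\]
Since $\Lambda d\log^2d/B<1$, $\Lambda\ge1$ and $\ell'\le k$, the total is at most $C(\Lambda d^{-\ell'}+d\Lambda^2\log^4d/B^2)$. In this case $d\Lambda^2/B^2\le\Lambda/B$, which proves \eqref{eq:onestep}.

Now apply Lemma~\ref{lem:chain} with $\zeta_0=(\theta^{(0)},\omega_0)$ and with $\zeta_t$ consisting of $\omega_{tB}$ and the $t$th noisy batch gradient. The conditional laws are those in \eqref{eq:onestep}, at the current parameter and position. Under $\bQ$ these are independent of $\sigma$. By Jensen's inequality, $\E_\sigma\TV(\pr_\sigma,\bQ)\le C\sqrt{T\delta}$.

Under $\bQ$, the predictor $\psi=\sgn\NN(\cdot\,;\theta^{(T)})$ is also independent of $\sigma$. Its accuracy is at most $\frac12+\frac12\E_x[\psi f_\sigma]$, and
\[
\E_x[\psi f_\sigma]=\E_x[\psi f_U]+\sum_{I\not\subseteq U}\hat f(I)\hat\psi(\sigma(I)).
\]
The first term is at most $\E|f_U|$. As in Lemma~\ref{lem:mean}, the second has mean at most $Cd^{-\ell/2}\le C\sqrt{T\delta}$. Adding the total variation bound gives \eqref{eq:acc}. \qed

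\subsection{Proof of Proposition~\ref{prop:general}}

We may assume $B>\Lambda d\log^2B$, since the bound is otherwise trivial. Work on $\Omega=\{\pm1\}^d$ and write the normalized gradient as $g_0(x)+yg_1(x)$. Use $g_0$ for the reference process, as in \cite{CMM26}. Then $D$ is the batch average of $Fg_1$.

The operator $\E[F\otimes F]$ on $L^2(\Omega)$ has Hilbert--Schmidt norm $\sqrt{\CP}$. Hence $\E_F\|\mu(Fg_1)\|^2\le\sqrt{\CP}$. Lemma~\ref{lem:walk} and \eqref{eq:decay} give, for every $F$,
\[
\big\|\E[D\mid\omega_B]-\mu(Fg_1)\big\|\le\frac{Cd\log d}B,\qquad\E\|D-\mu(Fg_1)\|^2\le\frac{Cd\log d}B,
\]
and $\Delta^2\le Cd\log^2B/B$ outside an event of probability $B^{-2}$. So the average of \eqref{eq:cond} over $F$ is at most $C\Lambda\sqrt{\CP}+C(\Lambda d\log^2B/B)^2$. A predictor independent of $F$ has expected correlation at most $\CP^{1/4}$ with $F$. Lemma~\ref{lem:chain} completes the proof. \qed

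\section{Hellinger Inequalities (Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:chain})}\label{app:hel}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $\varphi_a$ be the density of $\cN(a,I_M)$, and let $\psi_{v,a}(y)=\langle v,y-a\rangle\varphi_a(y)$ be its derivative in $a$ along $v$. Then $\int\psi_{v,a}^2/\varphi_a=\|v\|^2$. We first show that
\begin{equation}\label{eq:gauss}
\int\frac{(\psi_{v,a}-\psi_{v,b})^2}{\varphi_a+\varphi_b}\le5\|v\|^2\min\{1,\|a-b\|^2\}.
\end{equation}
By Cauchy--Schwarz the integral is always at most $2\|v\|^2$. If $r=\|a-b\|^2\le1$, translate so that $b=0$. Differentiating the identity $\int\varphi_a\varphi_{a'}/\varphi_0=e^{\langle a,a'\rangle}$ in both variables gives
\[
\int\frac{(\psi_{v,a}-\psi_{v,0})^2}{\varphi_0}=\big(\|v\|^2+\langle v,a\rangle^2\big)e^{r}-\|v\|^2\le\|v\|^2\big((1+r)e^r-1\big)\le5r\|v\|^2 .
\]
This proves \eqref{eq:gauss}.

For $u\in[0,1]$, let $X_u=(1-u)X_0+uX_1$, define $X'_u$ likewise, and let $p_u=\E\varphi_{X_u}$. Since $X'_u$ is independent of $D$,
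\[
\dot p_u=\E\psi_{D,X_u}=\E\psi_{\E D,X'_u}+\E\big[\psi_{D,X_u}-\psi_{D,X'_u}\big].
\]
Use the inequality $(\E\alpha)^2/\E\beta\le\E[\alpha^2/\beta]$, valid for $\beta>0$, on each of the two terms. For the first take $\beta=\varphi_{X'_u}$, and for the second take $\beta=(\varphi_{X_u}+\varphi_{X'_u})/2$. In both cases $\E\beta=p_u$. By \eqref{eq:gauss} and $\|X_u-X'_u\|\le\Delta$,
\[
\int\frac{\dot p_u^2}{p_u}\le2\|\E D\|^2+20\,\E\big[\|D\|^2\min\{1,\Delta^2\}\big].
\]
The lemma follows from $\|\sqrt{p_1}-\sqrt{p_0}\|_2\le\frac12\int_0^1(\int\dot p_u^2/p_u)^{1/2}du$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
All expectations are under $\bQ$. Let $\Sigma=\sum_th_t$, and assume $\E\Sigma\le1$, as otherwise there is nothing to prove. Let $\nu$ be the first $t$ with $h_1+\dots+h_t>1$, or $\infty$ if there is none. Let $\pr'$ follow the conditional laws of $\pr$ at times $t<\nu$ and those of $\bQ$ afterwards. Let $L_t$ be the density of $\pr'$ with respect to $\bQ$ up to time $t$, and set $\eta=\Hel^2(\pr',\bQ)$.

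The conditional mean of $\sqrt{L_t}$ given the past is $\sqrt{L_{t-1}}(1-\frac12h_t\one\{t<\nu\})$. So, with $R=\max_t|\sqrt{L_t}-1|$,
\[
\eta=2-2\E\sqrt{L_T}=\E\sum_{t\le T}\sqrt{L_{t-1}}\,h_t\one\{t<\nu\}\le\E\big[(1+R)\min\{\Sigma,1\}\big]\le3\E\Sigma+\E(R-2)_+ .
\]
The process $(\sqrt{L_t}-1)^2$ is a submartingale with final mean $\eta$. Doob's inequality gives $\bQ(R>u)\le\eta/u^2$, and hence $\E(R-2)_+\le\eta/2$. Thus $\eta\le6\E\Sigma$. The laws $\pr$ and $\pr'$ agree on $\{\nu>T\}$, and $\bQ(\nu\le T)\le\E\Sigma$. For any event $E$, therefore, $\bQ(E)-\pr(E)\le\E\Sigma+\sqrt{6\E\Sigma}\le4\sqrt{\E\Sigma}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

By leaving parameters unused we may assume $\Lambda\le d^{k+1}$. Set $r=\lfloor\Lambda/\log^3d\rfloor$ and $r'=\lceil rd/B\rceil\le r$. We describe a procedure and then implement it by noisy SGD.

A \emph{measurement} of $J\subseteq[d]$ at level $\nu$ returns $O=Y_J+\nu Z$. Here $Y_J$ is the average of $y^{(s)}\chi_J(x^{(s)})$ over the current batch, and $Z$ is a fresh standard Gaussian. The procedure measures only one batch in every $\lceil C\log d\rceil$, and it will measure $\tilde O(d^k)$ batches in all. By \eqref{eq:mix} and $B\ge d$, these batches can be coupled with independent stationary segments with probability $1-o(1)$. We treat them as such.

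\subsection{Two tests}

\paragraph{Mean test.}
Let $\Phi$ be the standard Gaussian distribution function. Since $|Y_J|\le1$,
\[
\pr(O>0)=\E\Phi(Y_J/\nu)=\frac12+\frac{\hat f_\sigma(J)}{\sqrt{2\pi}\,\nu}+O(\nu^{-3}).
\]
The coefficient $\hat f_\sigma(J)$ is a multiple of $2^{-k}$. Take $\nu$ to be a large constant. Counting the events $\{O>0\}$ in $C\log d$ repetitions then determines $\hat f_\sigma(J)$, except with probability $d^{-k-1}$.

\paragraph{Variance test.}
Let $j\in[d]$ satisfy $\hat f_\sigma(\{j\})=0$, and write $Y=Y_{\{j\}}$. Expanding in eigenfunctions of the walk,
\[
\E Y^2=\sum_J\hat f_\sigma(J)^2\,v(|J\triangle\{j\}|),\qquad v(a):=\frac1{B^2}\sum_{0\le s,t<B}(1-2qa)^{|s-t|}.
\]
For $j\notin S$ this equals the known number $v_0=\sum_I\hat f(I)^2v(|I|+1)$. For $j\in S$ it exceeds $v_0$ by
\[
\sum_{J\ni j}\hat f_\sigma(J)^2\big(v(|J|-1)-v(|J|+1)\big).
\]
For $1\le a\le k$, every lag $u=|s-t|$ contributes a nonnegative amount to $v(a-1)-v(a+1)$. A lag $u\le d/2$ occurs at least $B$ times, and
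\[
(1-2q(a-1))^u-(1-2q(a+1))^u\ge cu/d .
\]
Hence $v(a-1)-v(a+1)\ge cd/B$. Some $J\ni j$ has $|\hat f_\sigma(J)|\ge2^{-k}$, so $\E Y^2\ge v_0+cd/B$ for $j\in S$.

Take $\nu^2=64/\Lambda+d\log^3d/B$. The function $\Theta(u)=\pr(|u+Z|\le1)$ is even and has bounded fourth derivative. Thus $\Theta(u)=\Theta(0)-\Phi'(1)u^2+O(u^4)$. Lemma~\ref{lem:walk}(a) gives $\E Y^4\le C(d\log d/B)^2$, and so
\[
\pr(|O|\le\nu)=\Theta(0)-\Phi'(1)\frac{\E Y^2}{\nu^2}+O\Big(\frac{d}{B\nu^2\log d}\Big).
\]
The cases $j\in S$ and $j\notin S$ are separated by $cd/(B\nu^2)$. Counting the events $\{|O|\le\nu\}$ decides between them, except with probability $d^{-2}$, after
\[
C(B\nu^2/d)^2\log d=\tilde O\big((1+B/(d\Lambda))^2\big)
\]
repetitions.

\subsection{The procedure}

The procedure runs $r$ mean tests or $r'$ variance tests in parallel. It finds $S$ by one of two searches, according to which term attains the minimum in \eqref{eq:rate}.

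\emph{First search.} Keep a set $S'$ of known relevant coordinates, initially empty. Run the mean test on every $J$ with $1\le|J\setminus S'|\le\Leap(f)$, and add to $S'$ the elements of a set with nonzero coefficient. By the definition of the leap, such a set exists until $S'=S$. There are at most $k$ rounds of $O(d^{\Leap(f)})$ tests, which take $\tilde O(1+d^{\Leap(f)}/\Lambda)$ steps.

\emph{Second search.} Run the mean test on all singletons, in $\tilde O(1+d/\Lambda)$ steps. Then run the variance test on the coordinates whose coefficient is zero. This requires at most $\lceil d/r'\rceil\le\min\{d,1+B/r\}$ rounds. The total number of steps is $\tilde O(1+B/\Lambda)$ if $B\le d\Lambda$, and $\tilde O(B^2/(d\Lambda^2))$ otherwise.

Finally, mean tests on the $2^k$ subsets of $S$ determine $f_\sigma$. By a union bound, all tests succeed with probability $1-o(1)$. The procedure takes $\tilde O(\cT)$ steps. It stores $r$ counters, a clock, $O(k)$ coordinates and $2^k$ coefficients, which is $O(r\log d)$ bits.

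\subsection{Implementation by noisy SGD}

Divide the parameters into three nearly equal parts. Split the first part evenly into one \emph{memory group} per stored bit. Split the second into $r$ \emph{channels} for mean tests, and the third into $r'$ channels for variance tests. Let $n_i$ be the size of group or channel $i$, and let $u_i$ be the average of its parameters. We have $M/r\ge(\tau/A)^2\log^3d\ge\log^2d$. So the splitting is possible, and every $n_i\ge c(\tau/A)^2\log^2d$.

A memory group encodes the bit $\one\{u_i>A/8\}$. The \emph{state} $\mathsf s(\theta)$ consists of these bits and of the threshold comparisons that the tests make on the channel averages. It is locally constant outside finitely many hyperplanes. Define
\[
\NN(x;\theta)=\sum_in_iu_i\,a_i(\mathsf s)\,\chi_{J_i(\mathsf s)}(x)+\mathrm{out}_{\mathsf s}(x),\qquad
R(\theta)=\frac12\sum_in_i\big(u_i-b_i(\mathsf s)\big)^2 .
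\]
The functions of $\mathsf s$ are chosen as follows. For a memory group, $a_i=0$, and $b_i\in\{0,A/4\}$ encodes the next value of its bit. For a channel, $b_i=0$, the set $J_i$ is the one to be measured next, and $a_i\in[0,A/4]$ is an amplitude, equal to zero when the channel is idle. The function $\mathrm{out}_{\mathsf s}$ is zero until the procedure halts. From then on it is the stored junta, all channels are idle, and the memory is rewritten unchanged. The initial memory is zero and ignores the channels, so the loss is differentiable at $\theta=0$.

The derivative of $-y\NN+R$ in any parameter of group or channel $i$ is $u_i-b_i-ya_i\chi_{J_i}(x)$. If it is not clipped, one step of size one gives
\[
u_i\ \leftarrow\ b_i+a_iY_{J_i}+\cN(0,\tau^2/n_i).
\]
Each noise term has standard deviation at most $CA/\log d$, and there are polynomially many of them. With probability $1-o(1)$ they are all smaller than $A/8$ in absolute value. On this event, induction shows that $|u_i|\le3A/8$, that no gradient is clipped, and that every bit is stored correctly.

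For an active channel, $u_i/a_i$ is a measurement at level $\nu=\tau/(a_i\sqrt{n_i})$. Mean channels have $n_i\ge M/(4r)$, so a suitable amplitude realizes any level with $\nu^2\ge64r/\Lambda$. Variance channels likewise realize any $\nu^2\ge64r'/\Lambda$. The levels used by the two tests satisfy these conditions. Noisy SGD therefore executes the procedure, and its final predictor is $f_\sigma$ with probability $1-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:clip}}

The gradient vanishes on steps where the walk does not move. If coordinate $j$ is flipped, put $\partial_jf_\sigma=(y'-y)(x'_j-x_j)/4\in\{0,\pm1\}$. Then
\[
\nabla_\theta\cL_1^{\rm TD}=4A\,(w_j-\partial_jf_\sigma)\,We_j .
\]
When $w_j\in[1/4,3/4]$, every nonzero entry has absolute value at least $A$. The clipped gradient is then $A(1-2\cdot\one\{\partial_jf_\sigma=1\})We_j$. Define
\[
\xi_{j,s}=\one\{\text{step $s$ flips }j\}\,\big(1-2\cdot\one\{\partial_jf_\sigma=1\}\big),\qquad\bar\xi_j=\frac1{TB}\sum_{s<TB}\xi_{j,s}.
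\]
As long as all weights stay in $[1/4,3/4]$, the identity $W^\top W=nI_d$ gives
\[
w_j^{(T)}=\frac12-\gamma A^2nT\,(\bar\xi_j+\zeta_j),\qquad\zeta_j\sim\cN\Big(0,\frac{\tau^2}{A^2nT}\Big).
\]
The increments in this formula are $\gamma$ times random variables that do not depend on $\gamma$. For small enough $\gamma$, the weights therefore stay in the interval with probability $1-o(1)$.

For $j\notin S$ we have $\E\bar\xi_j=q$. For $j\in S$, the derivative $\partial_jf_\sigma$ has mean $\hat f_\sigma(\{j\})=0$ and is nonzero with probability at least $2^{1-k}$. It therefore equals $1$ with probability at least $2^{-k}$, and $\E\bar\xi_j\le q(1-2^{1-k})$. It remains to show that every $\zeta_j$ and every $\bar\xi_j-\E\bar\xi_j$ is smaller than $2^{-k-1}q$ in absolute value.

For the $\zeta_j$, this follows from the Gaussian tail bound and $T\ge Cd^2\tau^2\log d/(nA^2)$. For $j\notin S$, the variable $TB\bar\xi_j$ is binomial with mean $TBq\ge Cp\log d$, and Chernoff's inequality applies. A union bound over the $d$ coordinates handles both.

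For $j\in S$, write $\xi_{j,s}=q\psi(x^{(s)})+\epsilon_s$, where $|\psi|\le1$ and the $\epsilon_s$ are martingale increments of variance at most $q$. The walk has absolute spectral gap at least $c/d$, so the average of $\psi$ has variance at most $Cd/(TB)$. Thus $\Var(\bar\xi_j)\le Cq^2d/(TB)=O(q^2/\log d)$. Chebyshev's inequality handles these $k$ coordinates. \qed

\end{document}
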